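# Saturation of the discrepancy principle for statistical inverse problems in arbitrary norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanchard and Mathé transferred the discrepancy principle to Gaussian white noise by measuring the residual in a weighted norm. We determine how much can be gained by choosing the norm and the threshold freely, for trace class operators with eigenvalues of order $j^{-2r}$. Norm and threshold may depend on the noise level, but not on the regularization parameter.

For (iterated) Tikhonov regularization on a geometric grid we characterize the smoothness intervals on which the optimal rate exponents can be attained simultaneously. On every other interval each discrepancy principle loses a power of the noise level. The limits differ for Hilbert norms and for general norms, and they involve a transcendental equation. Ordinary Tikhonov regularization is a priori optimal up to smoothness $2r$. Adaptation to all smoothness levels below a given one ends, for large $r$, at $r+\sqrt r+O(1)$ for Hilbert norms and at $r+\sqrt{2r}+O(1)$ for general norms. With a fixed safety factor it ends at $r-1/2$.

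For conjugate gradient iteration with a fixed safety factor larger than 2, the best Hilbert weight inflates the noise level by exactly the order $\sqrt{\log 1/\sigma}$, in probability and in the worst case over a smoothness interval.

## 1. Setting and notation

Let $T\colon X\to Y$ act between real Hilbert spaces, and let $Tx$ be observed in Gaussian white noise of level $\sigma$. As in [5] we put $A:=T^*T$ and work with the symmetrized data

$$z^\sigma=Ax+\sigma\zeta, \tag{1}$$

where $\zeta$ is centered Gaussian with covariance $A$.

**Assumption 1.** There is an orthonormal basis $(e_j)$ of $X$ with $Ae_j=a_je_j$, where $0<a_j\le1$ and $a_j\asymp j^{-2r}$ for some $r>1/2$.

Thus $A$ has finite trace, and $\zeta=\sum_j\sqrt{a_j}\,\xi_je_j\in X$ with independent standard normal $\xi_j$. Smoothness is measured by the source sets

$$A_\nu:=\{x:\ \|A^{-\nu/(2r)}x\|\le1\},\qquad \nu>0 .$$

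We always write $s:=\nu+r+1/2$. The minimax error on $A_\nu$ is of order $\sigma^{\nu/s}$, see [7]. The smoothness is only known to lie in an interval $[\nu_0,\nu_1]$ with $0<\nu_0<\nu_1$, and $s_0,s_1$ denote the corresponding values of $s$.

Apart from an emergency stop, the rule of Blanchard and Mathé [5] selects the first reconstruction $x_k$ with

$$\|(A+\lambda)^{-1/2}(z^\sigma-Ax_k)\|\le\tau\sigma\sqrt{\operatorname{Tr}[(A+\lambda)^{-1}A]}, \tag{2}$$

where $\tau>1$ is a safety factor. Their results have two limitations. The optimal order is obtained only if $\lambda$ is tuned to the smoothness. Also, linear schemes need more qualification than under a priori parameter choice. We ask to what extent another norm or another threshold in (2) can remove these limitations.

Theorem 1 answers this for iterated Tikhonov regularization. Its lower bound covers all continuous seminorms, all thresholds and all deterministic emergency stops, and an explicit rule matches it. Theorem 2 treats conjugate gradient (**cg**) iteration, where the qualification is no obstacle but the safety factor is.

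*Remark 1 (earlier work).* For bounded deterministic noise, Groetsch [8] showed that Morozov's principle for Tikhonov regularization saturates at what is $\nu=r$ in our notation. For discrete random data, the asymptotics of the unweighted principle were studied by Lukas [14].

The closest statistical results are due to Blanchard, Hoffmann and Reiß [2, 3] and to Stankewitz [16]. In [3] the unweighted principle in dimension $D$, with squared threshold close to $D\sigma^2$, is shown to adapt on a limited interval if the qualification is large enough. A counterpart for **cg** is given in [9]. The lower bounds in [2] concern spectral cut-off. They exploit that the squared residual fluctuates by $\sigma^2\sqrt D$, and this idea is one ingredient below. In [16] upper and lower bounds are proved for spectral cut-off with power weights.

We know of no earlier lower bound for all weights, or for all norms, and of no earlier determination of the resulting saturation points.

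## 2. Regularization schemes and discrepancy principles

### 2.1. Iterated Tikhonov regularization

Fix an integer $p\ge1$ and a grid $\alpha_k=\alpha_0\vartheta^k$, with $\alpha_0>0$ and $0<\vartheta<1$. We let

$$x_k:=g_{\alpha_k}(A)z^\sigma,\qquad 1-tg_\alpha(t)=(1+t/\alpha)^{-p},\qquad \beta:=2pr. \tag{3}$$

Ordinary Tikhonov regularization is the case $p=1$. An a priori choice of $k$ gives the order $\sigma^{\nu/s}$ for each $\nu\le\beta$.

### 2.2. Conjugate gradient iteration

Here $x_0=0$, and $x_k$ minimizes $\|z^\sigma-Ax\|$ over the span of $z^\sigma,Az^\sigma,\dots,A^{k-1}z^\sigma$. This is the version used in [4, 5].

### 2.3. General discrepancy principles

**Definition 1.** A *discrepancy principle* consists of a continuous seminorm $|\cdot|$ on $X$, a threshold $\delta>0$, a starting index $k_-\ge0$ and an emergency stop $k_+\in[k_-,\infty]$. These are deterministic and may depend arbitrarily on $A,\sigma,\nu_0,\nu_1$. The principle selects the first $\hat k\ge k_-$ for which

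$$|z^\sigma-Ax_{\hat k}|\le\delta\qquad\text{or}\qquad \hat k=k_+ . \tag{4}$$

It is *Hilbertian* if $|y|=\|\varrho y\|$ for some bounded operator $\varrho$, which need not commute with $A$.

We also keep track of the safety factor. Fix $c_0>0$.

**Definition 2.** Let $0\le\omega<\infty$. A discrepancy principle has *margin* $\omega$ if

$$\delta\ge\tau\sigma\,(\mathbb E|\zeta|^2)^{1/2},\qquad \tau=1+c_0\sigma^\omega . \tag{5}$$

Margin $\omega=\infty$ means that the threshold is unrestricted.

The rule (2) is Hilbertian with margin $0$. A threshold of the form (5) is natural when $\sigma$ is known only up to a relative error of order $\sigma^\omega$.

*Remark 2.* Definition 1 requires that one and the same test is applied to all residuals. Rules whose weight or threshold changes with $k$, as in [11, 13], are not covered. Neither are rules that compare several discretization levels, as in [10].

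## 3. Saturation of the discrepancy principle

### 3.1. Main result

In this section the scheme is (3). The *price* of a discrepancy principle is

$$\sup_{\nu_0\le\nu\le\nu_1}\ \sup_{x\in A_\nu}\ \sigma^{-\nu/s}\,\big(\mathbb E\|x_{\hat k}-x\|^2\big)^{1/2}. \tag{6}$$

Let $\mathcal P_{1,\omega}(\sigma)$ be the infimum of (6) over all principles with margin $\omega$. Let $\mathcal P_{2,\omega}(\sigma)$ be the infimum over the Hilbertian ones among them. We put

$$h(s):=\log s+\beta/s .$$

This function decreases on $(0,\beta]$ and increases on $[\beta,\infty)$.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $q\in\{1,2\}$ and $0\le\omega\le\infty$. Consider the conditions*

$$\nu_1\le\beta-\frac{q-1}2, \tag{7}$$

$$q\,\big(h(s_1)-h(s)\big)\le\min\Big\{\frac1{2s},\,\omega\Big\}\qquad\text{for all } s\in[s_0,s_1]. \tag{8}$$

1. *If (7) or (8) fails, there is $c>0$ such that $\mathcal P_{q,\omega}(\sigma)\ge\sigma^{-c}$ for all small $\sigma$.*
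2. *If (7) and (8) hold with strict inequalities, then $\mathcal P_{q,\omega}(\sigma)=O(1)$ as $\sigma\to0$.*
3. *If (7) and (8) hold, then $\mathcal P_{q,\omega}(\sigma)=O(\sigma^{-\varepsilon})$ for every $\varepsilon>0$.*

*Remark 3.* The following heuristic explains the function $h$. Smoothness $\nu$ calls for stopping at frequency $m=\sigma^{-1/s}$. If $s>\beta$, the residual at a lower frequency $n$ may then still exceed the noise by the factor $(m/n)^{s-\beta}$. To tolerate this, the norm must weight the frequencies near $m$ with local growth exponent $s-\beta$.

These requirements accumulate. Between the frequencies $\sigma^{-1/s_1}$ and $\sigma^{-1/s}$ the weight has to grow by $\sigma^{-(h(s_1)-h(s))}$. Condition (8) says that the $q$-th power of this factor exceeds neither $\sqrt m$ nor $1/(\tau-1)$ in order. Otherwise the low frequencies are masked, either by the fluctuation of the noise at frequency $m$ or by the safety factor.

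### 3.2. The saturation points

Let $s_q^*$ be the unique solution $s>\beta$ of

$$\log s+\frac\beta s=1+\log\Big(\beta+\frac1{2q}\Big), \tag{9}$$

and put

$$\nu_q^*:=\min\Big\{s_q^*-r-\frac12,\ \beta-\frac{q-1}2\Big\}.$$

**Corollary 1.** *Suppose that Assumption 1 holds and that $\nu_0\le\beta-r-1/2$.*

1. *The price $\mathcal P_{q,\infty}$ stays bounded if $\nu_1<\nu_q^*$. It grows at least like a power of $1/\sigma$ if $\nu_1>\nu_q^*$.*
2. *For both values of $q$, we have $\mathcal P_{q,0}(\sigma)=O(\sigma^{-\varepsilon})$ for all $\varepsilon>0$ if and only if $\nu_1\le\beta-r-1/2$.*

*Proof.* For $\omega=\infty$, condition (8) reads $h(s_1)\le\log s+\beta'/s$ on $[s_0,s_1]$, where $\beta':=\beta+1/(2q)$. It holds strictly if $s_1\le\beta$. The right-hand side has its global minimum $h(s_q^*)$ at $s=\beta'$, and $s_0<\beta'<s_q^*$. Hence (8) holds strictly for $s_1<s^*_q$ and fails for $s_1>s_q^*$. For $\omega=0$, condition (8) is equivalent to $s_1\le\beta$, which implies (7). □

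**Example 1 (Tikhonov regularization).** For $p=1$ the saturation points are as follows.

| $r$ | fixed safety factor | best Hilbert norm, $\nu_2^*$ | best norm, $\nu_1^*$ | a priori choice |
|---|---|---|---|---|
| 1 | 0.5 | 1.5 | 2 | 2 |
| 2 | 1.5 | ≈ 3.29 | 4 | 4 |
| 4 | 3.5 | ≈ 5.86 | ≈ 7.08 | 8 |

Expanding (9) gives $s_q^*=\beta+\sqrt{\beta/q}+O(1)$. Hence, as $r\to\infty$,

$$\nu_2^*=r+\sqrt r+O(1),\qquad \nu_1^*=r+\sqrt{2r}+O(1).$$

A suitable weight therefore passes the classical limit $\nu=r$. But by (7), no Hilbertian principle adapts on any interval, however short, that reaches above $2r-1/2$.

For general norms we have $\nu_1^*=2r$ exactly if

$$\log\frac{6r+1}{4r+1}+\frac{4r}{6r+1}\le1 .$$

The left-hand side increases in $r$, so this means $r\le r_*\approx2.51$.

## 4. Fixed safety factor and conjugate gradient iteration

We turn to a loss that does not depend on the qualification. Put $\tilde\sigma:=\sigma\sqrt{\log1/\sigma}$.

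**Theorem 2.** *Suppose that Assumption 1 holds, and fix $\tau>1$.*

1. *Let $(x_k)$ be any sequence of reconstructions with $x_0=g(A)z^\sigma$, where $g$ is a fixed bounded function with $|1-tg(t)|\le1$. This includes **cg** and (3). There is $c>0$ with the following property for all small $\sigma$. For each Hilbertian principle with $k_-=0$ and $\delta\ge\tau\sigma(\mathbb E\|\varrho\zeta\|^2)^{1/2}$, there are $\nu\in[\nu_0,\nu_1]$ and $x\in A_\nu$ such that*
$$\mathbb P\big[\|x_{\hat k}-x\|\ge c\,\tilde\sigma^{\nu/s}\big]\ge c .$$
2. *Let $\tau>2$. Stop **cg** with $k_-=0$, $k_+=\infty$ and*
$$\varrho:=(A+\sigma^2)^{\frac1{4r}-\frac12},\qquad \delta:=\tau\sigma\sqrt{\operatorname{Tr}[\varrho^2A]} .$$
*There are $c,C>0$ such that, for all small $\sigma$, all $\nu\in[\nu_0,\nu_1]$ and all $x\in A_\nu$,*
$$\mathbb P\big[\|x_{\hat k}-x\|\le C\,\tilde\sigma^{\nu/s}\big]\ge1-\sigma^c .$$

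For comparison, the a posteriori moment bound in [5, Cor. 2] is of order $\sigma^{\nu/(\nu+2r)}\sqrt{\log1/\sigma}$. So another weight restores the optimal exponent, in probability, but no weight removes the logarithm.

Item 2 is an application of the following deterministic result from [4], restated in [5, Fact 2].

**Fact 1.** *Let $\varrho$ be a positive non-increasing function such that $t\varrho(t)$ increases strictly from $0$ to $\infty$. Let $x\in A_\nu$ with $\nu\le\nu_1$, and let $\|\varrho(A)(z-Ax)\|\le\delta'$. Stop **cg** for the data $z$ at the first $k$ with $\|\varrho(A)(z-Ax_k)\|\le\tau'\delta'$, where $\tau'>2$. If $t_*\le\|A\|$ solves $t^{1+\nu/(2r)}\varrho(t)=\delta'$, then $\|x_k-x\|\le Ct_*^{\nu/(2r)}$. The constant depends only on $\nu_1/(2r)$ and $\tau'$.*

The restriction to small $\delta'$ made in [5] is immaterial, since $\varrho$ and $\delta'$ can be rescaled jointly.

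## 5. Proofs

### 5.1. Preliminaries

Put $N:=1/\sigma$. We index the scheme (3) by the frequency $m:=\alpha^{-1/(2r)}$, and write $x_m,\hat m,m_-,m_+$ accordingly. The grid of frequencies is geometric with some ratio $Q>1$. Bounded sequences are identified with diagonal operators in the basis $(e_j)$. Let

$$R_m(j):=(1+m^{2r}a_j)^{-p},\qquad f_m(j):=\min\{1,m/j\}^{2r}.$$

Then $R_m$ decreases in $m$, and

$$R_m(j)\asymp\min\{1,j/m\}^\beta,\qquad 1-R_m(j)\asymp f_m(j). \tag{10}$$

The residual and the error are

$$z^\sigma-Ax_m=R_mz^\sigma,\qquad x_m-x=-R_mx+\sigma(1-R_m)A^{-1}\zeta . \tag{11}$$

Since $r>1/2$, we have for $m\ge1$

$$\mathbb E\|(1-R_m)A^{-1}\zeta\|^2\lesssim m^{2r+1},\qquad \sum_jf_m(j)^2\lesssim m. \tag{12}$$

For real $n\ge1$ let $J_n:=\{j:n\le j<2n\}$, and let $\Pi_n$ be the projection onto these coordinates. We put $u_i:=1/s_i$ and $I:=(u_1,u_0)\subset(0,1)$. Note that $\sigma^{\nu/s}=\sigma N^{(r+1/2)/s}$, and that

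$$\int_u^v\Big(\frac1t-\beta\Big)\,dt=h(1/u)-h(1/v). \tag{13}$$

We use four Gaussian inequalities. They are dimension free and extend to separable Hilbert spaces by approximation.

**Fact 2.** *Let $G,H$ be independent centered Gaussian elements of $X$, and let $B,B'$ be closed, convex and symmetric sets.*

1. *(Anderson [1]) $\mathbb P[G+H\in B]\le\mathbb P[G\in B]$.*
2. *(Royen [15]) $\mathbb P[G\in B\cap B']\ge\mathbb P[G\in B]\,\mathbb P[G\in B']$.*
3. *(Kwapień [12]) $\mathbb P[|G|\le\mathbb E|G|]\ge1/2$ for every continuous seminorm.*
4. *(Carbery and Wright [6]) If $Z=\|G\|^2-a$, with $a\in\mathbb R$, is not almost surely zero, then $\mathbb P[|Z|\le\varepsilon(\mathbb EZ^2)^{1/2}]\le C\sqrt\varepsilon$ for all $\varepsilon>0$, with an absolute constant $C$.*

### 5.2. Proof of the lower bound in Theorem 1

Suppose that the conclusion of item 1 is false. Then there is a sequence $N\to\infty$, together with principles from the class in question, whose prices are at most $N^{o(1)}$. We shall derive (7) and (8).

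All asymptotics in this subsection refer to this sequence. Constants may depend on the fixed exponents chosen below. We rescale the seminorms so that $\delta=\sigma$.

#### 5.2.1. Accepted and rejected residuals

For a bounded sequence $d\ge0$ let

$$F(d):=\mathbb P[\,|d\zeta|\le1\,].$$

The sequence $d$ may depend on $N$. We call it *accepted* if $F(d)\ge N^{-o(1)}$. We call it *rejected* if $F(d)\le N^{-c}$ for some $c>0$ and all large $N$.

**Lemma 5.1.**

1. *If $0\le d'\le d$, then $F(d')\ge F(d)$.*
2. *A convex combination of a fixed number of accepted sequences is accepted. The coefficients may depend on $N$.*
3. *Let $\varepsilon(j)\ge0$ satisfy $\sum_j\varepsilon(j)^2\le N^{-c}$. If $d\cdot(1-\varepsilon)$ is accepted, then so is $d$.*

*Proof.* Item 1 follows from Fact 2(1). For item 2, the event $|d\zeta|\le1$ for the combination contains the intersection of the individual events, so Fact 2(2) applies. For item 3, the Kullback–Leibler divergence between the laws of $((1-\varepsilon(j))\xi_j)_j$ and $(\xi_j)_j$ is $O(\sum_j\varepsilon(j)^2)$. By Pinsker's inequality the two values of $F$ differ by $O(N^{-c/2})$. □

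**Lemma 5.2.** *Let $u\in I$, $n:=N^u$ and $\eta>0$.*

1. *The sequence $R_n\cdot(1+N^{2\eta}\mathbf 1_{J_n})^{1/2}$ is rejected.*
2. *The sequence $R_n\cdot(1+\kappa^2)^{1/2}$ is accepted for $\kappa(j):=N^{-\eta}(n/j)^{1/u}\mathbf 1_{j\le n}$. In particular, $R_n$ is accepted.*

*Moreover, $\nu_1\le\beta$.*

*Proof.* We first exclude late stopping. With probability $1-O(1/n)$ we have $\|\Pi_n\xi\|\asymp\sqrt n$. Let $\nu\le\nu_1$ be such that $s>1/u$, and let $x\in A_\nu$. On this event, (10) and (11) give for all $m\ge n$

$$\|\Pi_n(x_m-x)\|\ge c\sigma n^{r+1/2}-Cn^{-\nu}\gtrsim\sigma n^{r+1/2}.$$

This exceeds $\sigma^{\nu/s}$ by a power of $N$. The bound on the price and Markov's inequality yield

$$\sup_{x\in A_\nu}\mathbb P[\hat m\ge n]\to0\qquad\text{whenever } 1/u<s\le s_1. \tag{14}$$

In particular $m_-<n$ for large $N$.

Below we use random solutions $x=\sigma A^{-1}\kappa\zeta'$. Here $\kappa$ is finitely supported, and $\zeta'$ is an independent copy of $\zeta$, built from variables $\xi_j'$. The residual $R_mz^\sigma$ then has the law of $\sigma R_m(1+\kappa^2)^{1/2}\zeta$.

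*Item 1.* By Lemma 5.1(1) we may assume $\eta$ so small that $1/s:=u+\eta/s_0$ belongs to $I$. Take $\kappa=N^\eta\mathbf 1_{J_n}$. With probability $1-O(1/n)$, both $\|\Pi_n\xi\|$ and $\|\Pi_n\xi'\|$ are of order $\sqrt n$. Then

$$\|A^{-\nu/(2r)}x\|\asymp N^{\eta-1+us}=N^{\eta(1-s/s_0)}\to0,$$

so that $x\in A_\nu$. On the same event, for all $m\le Qn$,

$$\|\Pi_n(x_m-x)\|\ge(cN^\eta-C)\,\sigma n^{r+1/2}\gtrsim N^{\eta\nu_0/s_0}\,\sigma^{\nu/s}.$$

Markov's inequality, applied conditionally on $x$, gives $\mathbb P[\hat m\le Qn]\le N^{-c}$. In particular $m_+>Qn$.

Let $m$ be the grid point in $[n,Qn)$. Since $m\ge m_-$, the event $|R_mz^\sigma|\le\sigma$ implies $\hat m\le Qn$. Hence $R_m(1+\kappa^2)^{1/2}$ is rejected. As $R_n\ge R_m$, item 1 follows.

*Item 2.* Choose $s\in(1/u,s_1]$ with $us-1<\eta$. For the stated $\kappa$,

$$\mathbb E\|A^{-\nu/(2r)}x\|^2\asymp N^{-2\eta}\sum_{j\le n}j^{2s-2/u-1}\lesssim N^{2(us-1-\eta)}\to0 .$$

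By (14) we have $\hat m<n$ with probability tending to one. Such a stop is not an emergency stop, since $m_+>n$. There are $O(\log N)$ grid points below $n$, so one of them satisfies $F(R_m(1+\kappa^2)^{1/2})\gtrsim1/\log N$. As $R_n\le R_m$, item 2 follows.

Finally, suppose that $\nu_1>\beta$. Choose $u\in I$ with $u\beta<u_1\nu_1$, and let $x=a_1^{\nu_1/(2r)}e_1$. By (14), with probability tending to one, the first coordinate of the error has modulus at least $cN^{-u\beta}-C\sigma|\xi_1|$. Since $u_1\nu_1<1$, this contradicts the bound $N^{-u_1\nu_1+o(1)}$ for the error. □

#### 5.2.2. General seminorms

Let $q=1$. Condition (7) has just been proved. Condition (8) is trivial if $s_1\le\beta$, so let $s_1>\beta$. We shall show that, if (8) fails, a rejected sequence can be built from accepted ones.

Fix points $u=v_0<v_1<\dots<v_\ell=v$ in $I$ with $v<1/\beta$. Put

$$n_i:=N^{v_i},\qquad \gamma_i:=\frac1{v_i}-\beta,\qquad \Sigma:=\sum_{i=1}^\ell\gamma_i(v_i-v_{i-1}).$$

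Since $\nu_1\le\beta$, we have $0<\gamma_i<r+1/2<2r$. We claim that $\Sigma\le\min\{v/2,\omega\}$.

Let $\eta>0$ be small. For $i\geq1$ let $d_i$ be the accepted sequence from Lemma 5.2(2) at $n_i$. Put $\Lambda_i:=cN^{-\eta}(n_i/n_{i-1})^{\gamma_i}$, with a small constant $c\le1$. For $j\le n_i$, relation (10) gives

$$d_i(j)\ge cN^{-\eta}(n_i/j)^{\gamma_i}=\Lambda_i\,(n_{i-1}/j)^{\gamma_i}\ge\Lambda_if_{n_{i-1}}(j).$$

For $j>n_i$ we have $d_i(j)\ge1-Cf_{n_i}(j)$ and $\Lambda_if_{n_{i-1}}(j)\le f_{n_i}(j)$. With $C_1:=C+1$ we obtain, in all coordinates,

$$d_i\ge1+\Lambda_if_{n_{i-1}}-C_1f_{n_i}. \tag{15}$$

We now choose coefficients for which these bounds telescope:

$$t_1:=N^{2\eta}/\Lambda_1,\qquad t_{i+1}:=C_1t_i/\Lambda_{i+1},\qquad t:=t_1+\dots+t_\ell .$$

For small $\eta$ and large $N$, all $\Lambda_i$ exceed $N^{3\eta}$, so that $t\to0$. Writing $n:=n_0$, we get from (15)

$$\sum_it_id_i\ge t+N^{2\eta}f_n-C_1t_\ell f_{n_\ell},\qquad t_\ell\asymp N^{(\ell+2)\eta-\Sigma}. \tag{16}$$

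Let $d^*$ be the rejected sequence from Lemma 5.2(1) at $n$. It satisfies $d^*\le R_n+N^\eta\mathbf 1_{J_n}$.

*Suppose that $\Sigma>v/2$.* The sequence $d:=(1-t)R_n+\sum_it_id_i$ is accepted by Lemma 5.1(2). By (16) and $R_n\le1$,

$$d\ge R_n+N^{2\eta}f_n-C_1t_\ell f_{n_\ell}.$$

For $j<2n$ we have $f_n(j)\ge4^{-r}$, and hence $d(j)\ge d^*(j)$ for large $N$. For $j\ge2n$ we have $d^*(j)=R_n(j)\gtrsim1$. Therefore $d\ge d^*\cdot(1-Ct_\ell f_{n_\ell})$.

By (12), $\sum_jt_\ell^2f_{n_\ell}(j)^2\lesssim t_\ell^2N^v$, and this is of the order of a negative power of $N$ if $\eta$ is small. Items 1 and 3 of Lemma 5.1 show that $d^*$ is accepted, a contradiction.

*Suppose that $\Sigma>\omega$.* By (5) and Fact 2(3), the constant sequence $\tau=1+c_0N^{-\omega}$ is accepted. For small $\eta$ we have $t_\ell=o(N^{-\omega})$. Then (16) gives, for large $N$,

$$(1-t)\tau+\sum_it_id_i\ge1+N^{2\eta}f_n\ge d^* .$$

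Again $d^*$ would be accepted. This proves the claim.

Now refine the partition, use (13), and let $u\downarrow u_1$. This gives (8) for $\max\{s_0,\beta\}<s<s_1$, and by continuity also at the endpoints. For $s_0\le s<\beta$ it follows from the case $s=\beta$, because $h(s)\ge h(\beta)$. □

#### 5.2.3. Hilbertian seminorms

For Hilbert norms, the effect of a perturbation is governed by its mean square.

**Lemma 5.3.** *Let $G,H$ be independent centered Gaussian elements of $X$. Put $Z:=\|G\|^2-1$, $S:=(\mathbb EZ^2)^{1/2}$ and $V:=\mathbb E\|H\|^2$. Then $S>0$, and with an absolute constant $C$,*

$$\mathbb P[\|G\|\le1]-C(V/S)^{1/6}\le\mathbb P[\|G+H\|\le1]\le C(S/V)^{1/6}.$$

*Proof.* A centered Gaussian element cannot lie on the unit sphere almost surely, so $S>0$. If $\Gamma$ is the covariance of $G$, then $2\|\Gamma\|_{HS}^2=\operatorname{Var}Z\le S^2$. Hence $\mathbb E\langle G,H\rangle^2\le SV$.

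For the left inequality we may assume $0<V\le S$. The difference $D:=\|G+H\|^2-\|G\|^2$ satisfies $\mathbb E|D|\le3\sqrt{SV}$. By Fact 2(4),

$$\mathbb P[\|G\|\le1<\|G+H\|]\le\mathbb P[|Z|\le\varepsilon S]+\mathbb P[|D|>\varepsilon S]\le C\sqrt\varepsilon+\frac3\varepsilon\sqrt{V/S}.$$

Take $\varepsilon=(V/S)^{1/3}$.

For the right inequality we may assume $S\le V$. If $\|G+H\|\le1$, then $\|H\|^2\le|Z|+2|\langle G,H\rangle|$, and the last sum has mean at most $3\sqrt{SV}$. By Fact 2(4), $\mathbb P[\|H\|^2\le\varepsilon V]\le C\sqrt\varepsilon$. So the probability in question is at most $C\sqrt\varepsilon+3\varepsilon^{-1}\sqrt{S/V}$. Take $\varepsilon=(S/V)^{1/3}$. □

Now let $q=2$ and $|y|=\|\varrho y\|$. We put

$$w_j:=a_j\|\varrho e_j\|^2,\quad M(n):=\sum_{j\in J_n}w_j,\quad Z_m:=\|\varrho R_m\zeta\|^2-1,\quad S(m):=(\mathbb EZ_m^2)^{1/2}.$$

Lemma 5.3 will be used with $G=\varrho R_m\zeta$ and $H=\varrho R_m\kappa\zeta'$. In this case

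$$V=\sum_jw_jR_m(j)^2\kappa(j)^2,\qquad \mathbb P[\|G+H\|\le1]=F\big(R_m(1+\kappa^2)^{1/2}\big).$$

Fix $u<v$ in $I$, and let $n:=N^u$ and $m:=N^v$.

*Step 1: each block carries enough weight.* The sequence $R_n$ is accepted. So is $R_{n/2}$, because $R_{n/2}\le R_{N^{u'}}$ for $u_1<u'<u$ and large $N$. After multiplication by $(1+N^{2\eta}\mathbf 1_{J_n})^{1/2}$ both are rejected, by Lemma 5.2(1) and $R_{n/2}\ge R_n$. Here $V\le N^{2\eta}M(n)$, and $\eta>0$ is arbitrary. The left inequality of Lemma 5.3 therefore gives

$$S(n/2)+S(n)\le N^{o(1)}M(n). \tag{17}$$

In particular $M(n)>0$. The same bound holds with $m$ in place of $n$.

*Step 2: the weights must grow.* We use the accepted sequence from Lemma 5.2(2) at $m$. Keeping only the indices in $J_n$, we find

$$V\gtrsim N^{-2\eta}(m/n)^{2(1/v-\beta)}M(n).$$

The right inequality of Lemma 5.3 and (17) give $V\le N^{o(1)}S(m)\le N^{o(1)}M(m)$. Since $\eta$ is arbitrary,

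$$M(m)/M(n)\ge N^{2(v-u)(1/v-\beta)-o(1)}. \tag{18}$$

*Step 3: the weights cannot grow fast.* As a quadratic form in $(\xi_j)$, the variable $\|\varrho R_n\zeta\|^2$ has diagonal entries $w_jR_n(j)^2$. Hence

$$S(n)^2\ge\operatorname{Var}Z_n\ge2\sum_{j\in J_m}w_j^2R_n(j)^4\gtrsim M(m)^2/m .$$

For $j\in J_m$ we have $R_{n/2}(j)^2-R_n(j)^2\asymp(n/m)^{2r}$. Therefore

$$S(n/2)+S(n)\ge\mathbb EZ_{n/2}-\mathbb EZ_n\gtrsim(n/m)^{2r}M(m).$$

If $\omega<\infty$, then (5) means $\tau^2\sum_jw_j\le1$, and so

$$S(n)\ge-\mathbb EZ_n\ge(\tau^2-1)\sum_jw_j\gtrsim N^{-\omega}M(m).$$

Combining these three bounds with (17) gives

$$M(m)/M(n)\le N^{\min\{v/2,\ 2r(v-u),\ \omega\}+o(1)}. \tag{19}$$

*Conclusion.* By (18) and (19) we have $1/v-\beta\le r$ for all $v\in I$. Thus $s_1\le\beta+r$, which is (7).

Next, multiply (18) along a fixed partition of $[u,v]$ and compare the product with (19). Refining the partition, we obtain

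$$2\int_u^v\Big(\frac1t-\beta\Big)dt\le\min\{v/2,\omega\}.$$

Letting $u\downarrow u_1$ and using (13) gives (8). This completes the proof of item 1 of Theorem 1. □

### 5.3. Proof of the upper bounds in Theorem 1

#### 5.3.1. Construction of the rule

Assume that (7) is strict and that $q(h(s_1)-h(s))<1/(2s)$ on $[s_0,s_1]$. For $0<\gamma_0\le1/2$ define

$$\gamma(t):=\gamma_0+\big(\min\{s_1,1/t\}-\beta\big)_+,\qquad \mu(N^u):=N^{\int_0^u\gamma(t)\,dt}\quad(u\ge0).$$

The function $\gamma$ is non-increasing, with maximum $\gamma_{\max}:=\gamma_0+(s_1-\beta)_+$. For $u\in[u_1,u_0]$ put $u':=\max\{u_1,\min\{u,1/\beta\}\}$, so that $u_1\le u'\le u$. By (13),

$$\int_{u_1}^u\gamma(t)\,dt\le\gamma_0+h(s_1)-h(1/u'). \tag{20}$$

Hence every sufficiently small $\gamma_0$ satisfies

$$\gamma_{\max}<r+\tfrac12,\qquad q\gamma_{\max}<2r,\qquad q\int_{u_1}^u\gamma(t)\,dt<\frac u2\quad(0\le u\le u_0). \tag{21}$$

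The first two conditions come from (7). The third comes from (20) and compactness, and it is trivial for $u<u_1$, where the integral is negative.

Let $\mathcal D$ be the set of powers of two in $[1,N^{u_0}]$. All sums over $n$ below run over $\mathcal D$. We define

$$b_n(y):=\frac{\|A^{-1/2}\Pi_ny\|}{\sigma\sqrt n},\qquad |y|^q:=\sum_n\mu(n)^qb_n(y)^q,\qquad \delta_0^q:=\sum_n\mu(n)^q .$$

This seminorm is continuous, and it is Hilbertian for $q=2$. It is of Besov type. The use of such norms for white noise is well established, see for instance [17]. What matters here is the choice of $\mu$.

We take the threshold $\delta=\tau\delta_0$ with $\tau\ge1$, start at $k_-=0$, and place the emergency stop at the first grid point $m_+\ge N$. Since $\mathbb Eb_n(\sigma\zeta)^2=1$, we have $\delta_0\ge\sigma(\mathbb E|\zeta|^2)^{1/2}$.

**Proposition 1.** *Under (21), and for small $\sigma$, the price of this rule is at most a constant multiple of*

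$$L:=1+(\tau^q-1)^{1/q}\,\mu(N^{u_0})/\mu(N^{u_1}).$$

*Proof.* Let $\nu\in[\nu_0,\nu_1]$ and $x\in A_\nu$. All constants will be uniform in $\nu$ and $x$. Put

$$\bar m:=N^{1/s},\qquad \bar\mu:=\mu(\bar m),\qquad \bar\gamma:=\gamma_0+(s-\beta)_+ .$$

By the monotonicity of $\gamma$,

$$\mu(n)\le\bar\mu\,(n/\bar m)^{\bar\gamma}\quad(n\ge1),\qquad \mu(n)\ge\bar\mu\,(n/\bar m)^{\gamma_{\max}}\quad(1\le n\le\bar m). \tag{22}$$

There is $\varepsilon\in(0,\beta)$, independent of $\nu$, such that

$$q\bar\gamma\le\min\{s,2r\}-2\varepsilon. \tag{23}$$

Indeed, if $s\le\beta$ then $q\bar\gamma\le1<\min\{s_0,2r\}$. Otherwise $s>2r$, and (21) applies.

*Step 1: the good event.* Let $\chi_n:=b_n(\sigma\zeta)=\|\Pi_n\xi\|/\sqrt n$ and $\Delta_n:=|\chi_n-1|$. By the last condition in (21), there is $\eta>0$ with

$$\mu(n)^q/\sqrt n\le N^{-3\eta}\mu(N^{u_1})^q\qquad\text{for all } n\in\mathcal D .$$

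Let $\Omega$ be the event that $\Delta_n\le N^\eta/\sqrt n$ for all $n\in\mathcal D$. By Gaussian concentration, $\mathbb P[\Omega^c]$ decays faster than any power of $N$. On $\Omega$,

$$\sum_n\mu(n)^q(\Delta_n+\Delta_n^q)=o(\bar\mu^q). \tag{24}$$

For a grid point $m$ put $\theta_n:=b_n(R_mAx)$. By (10) and the source condition,

$$\theta_n\lesssim(\bar m/n)^s\min\{1,n/m\}^\beta. \tag{25}$$

Moreover $b_n(\sigma R_m\zeta)=\rho_n\chi_n$, where $\rho_n$ lies between the extreme values of $R_m$ on $J_n$. Thus $1-\rho_n^q\asymp f_m(n)$. The triangle inequality gives $|b_n(R_mz^\sigma)-\rho_n|\le\theta_n+\Delta_n$, and hence

$$\big|b_n(R_mz^\sigma)^q-\rho_n^q\big|\lesssim\theta_n+\theta_n^q+\Delta_n+\Delta_n^q. \tag{26}$$

*Step 2: the rule does not stop late.* Let $m\ge K\bar m$, where $K\ge1$. By (22), (23) and (25),

$$\mu(n)^q(\theta_n+\theta_n^q)\lesssim
\begin{cases}
\bar\mu^q\,K^{-\beta}(n/\bar m)^{\gamma_0}, & n\le\bar m,\\[2pt]
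\bar\mu^q\,K^{-\varepsilon}(\bar m/n)^{\varepsilon}, & n>\bar m .
\end{cases}$$

The single block with $\bar m/2<n\le\bar m$ shows that $\sum_n\mu(n)^q(1-\rho_n^q)\ge c\bar\mu^q$. Together with (24) and (26), this gives on $\Omega$

$$|R_mz^\sigma|^q-\delta_0^q\le\big(-c+CK^{-\varepsilon}+o(1)\big)\bar\mu^q .$$

Fix $K$ so large that the right-hand side is negative for large $N$. On $\Omega$ we then have $\hat m\le QK\bar m<m_+$, and so $|R_{\hat m}z^\sigma|\le\tau\delta_0$.

*Step 3: the bias at the stopping point.* We stay on $\Omega$ and take $m=\hat m$. Since $\mu$ grows geometrically along $\mathcal D$, we have $\delta_0\lesssim\mu(N^{u_0})$. Hence $(\tau^q-1)\delta_0^q\lesssim L^q\bar\mu^q$. The stopping criterion can be written as

$$\sum_{n\le\bar m}\mu(n)^qb_n(R_{\hat m}z^\sigma)^q\le(\tau^q-1)\delta_0^q+\sum_{n\le\bar m}\mu(n)^q+\sum_{n>\bar m}\mu(n)^q\big(1-b_n(R_{\hat m}z^\sigma)^q\big).$$

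The middle term on the right is $O(\bar\mu^q)$ by (22). For $n>\bar m$, the bounds (25), (26) and $\hat m\lesssim\bar m$ give

$$1-b_n(R_{\hat m}z^\sigma)^q\lesssim(\bar m/n)^{2r}+(\bar m/n)^s+\Delta_n+\Delta_n^q .$$

So the last term is also $O(\bar\mu^q)$, by (22)–(24).

For each $n\le\bar m$ we conclude that

$$\mu(n)\theta_n\le\mu(n)\big(b_n(R_{\hat m}z^\sigma)+1+\Delta_n\big)\lesssim L\bar\mu .$$

By (22) this gives $\theta_n\lesssim L(\bar m/n)^{\gamma_{\max}}$. Now $\|\Pi_nR_{\hat m}x\|\asymp\sigma n^{r+1/2}\theta_n$, and the blocks with $n\le\bar m$ cover all $j\le\bar m$. Since $\gamma_{\max}<r+1/2$,

$$\|R_{\hat m}x\|\lesssim L\sigma\sum_{n\le\bar m}n^{r+1/2}(\bar m/n)^{\gamma_{\max}}+\bar m^{-\nu}\lesssim L\,\sigma^{\nu/s}.$$

*Step 4: the noise.* On $\Omega$, the noise term in (11) has norm at most $\sigma\|(1-R_{QK\bar m})A^{-1}\zeta\|$. By (12) this bound has root mean square $O(\sigma^{\nu/s})$. On $\Omega^c$, the emergency stop ensures that the error is at most $1+CN^{2r}\|\zeta\|$. By the Cauchy–Schwarz inequality its contribution is negligible. □

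#### 5.3.2. Proof of items 2 and 3

*Item 2.* For $\omega=\infty$ take $\tau=1$, so that $L=1$. For $\omega<\infty$ take $\tau=1+c_0\sigma^\omega$. By (20) and the strictness of (8), we have $q\int_{u_1}^{u_0}\gamma(t)\,dt<\omega$ for small $\gamma_0$. Hence $L=O(1)$.

*Item 3.* First let $\omega>0$, and replace $\nu_1$ by some $\nu_1'\in(\nu_0,\nu_1)$. Then (7) becomes strict. So does (8): if $s_1'\le\beta$ its left-hand side is non-positive, and otherwise $h(s_1')<h(s_1)$. For $\nu\ge\nu_1'$ we have $A_\nu\subset A_{\nu_1'}$. Item 2 therefore gives the price $O(\sigma^{\nu_1'/s_1'-\nu_1/s_1})$ on the full interval, and $\nu_1'$ may be taken arbitrarily close to $\nu_1$.

If $\omega=0$, then (8) forces $s_1\le\beta$. Proposition 1 applies with $\gamma\equiv\gamma_0$ and $\tau=1+c_0$. It gives the price $O(N^{\gamma_0})$, where $\gamma_0$ is arbitrarily small. □

### 5.4. Proof of Theorem 2

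*Item 1.* Let $w_j:=a_j\|\varrho e_j\|^2$ and $W:=\sum_jw_j=\mathbb E\|\varrho\zeta\|^2$. The sum of $1/j$ over the range $\tilde\sigma^{-1/s_1}\le j\le\tilde\sigma^{-1/s_0}$ is of order $\log N$. Hence some $j$ in this range satisfies $w_j\lesssim W/(j\log N)$.

Define $s\in[s_0,s_1]$ by $j^{-s}=\tilde\sigma$, and let $x:=c_1j^{-\nu}e_j$. Then

$$\|\varrho Ax\|=c_1j^{-\nu}\sqrt{a_jw_j}\le Cc_1\sigma\sqrt W .$$

Choose $c_1>0$ so small that $x\in A_\nu$ and $Cc_1\le\tau-\sqrt\tau$.

The operator $R:=1-Ag(A)$ is a diagonal contraction. Therefore $\|\varrho RAx\|\le\|\varrho Ax\|$ and $\mathbb E\|\varrho R\zeta\|^2\le W$. With probability at least $1-1/\tau$ we have $\|\varrho R\zeta\|\le\sqrt{\tau W}$. In that case $\|\varrho Rz^\sigma\|\le\tau\sigma\sqrt W\le\delta$, so that $\hat k=0$.

The $j$-th coordinate of $x_0-x$ is

$$-(1-a_jg(a_j))\,c_1j^{-\nu}+\sigma g(a_j)\sqrt{a_j}\,\xi_j .$$

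Here $a_j\to0$ as $\sigma\to0$, and $j^{-\nu}=\tilde\sigma^{\nu/s}\ge\tilde\sigma$. So this coordinate has modulus at least $c_1\tilde\sigma^{\nu/s}/2$ with probability tending to one, uniformly in the rule. Item 1 follows.

*Item 2.* The function $\varrho(t)=(t+\sigma^2)^{1/(4r)-1/2}$ is admissible in Fact 1, because $r>1/2$. Splitting the sum at $j=N^{1/r}$, we find

$$W=\sum_ja_j(a_j+\sigma^2)^{\frac1{2r}-1}\asymp\log N .$$

Also $\|\varrho(A)^2A\|\le1$. Choose $\tau'\in(2,\tau)$ and put $\delta':=\delta/\tau'\asymp\tilde\sigma$. By Gaussian concentration,

$$\mathbb P\big[\sigma\|\varrho(A)\zeta\|>\delta'\big]\le\exp\big(-(\tau/\tau'-1)^2\,W/2\big)\le\sigma^c .$$

Outside this event Fact 1 applies. For $t\ge\sigma^2$ we have $t^{1+\nu/(2r)}\varrho(t)\asymp t^{s/(2r)}$. Since $\tilde\sigma^{2r/s}\ge\sigma^2$, it follows that $t_*\lesssim\tilde\sigma^{2r/s}$. The error is therefore at most $C\tilde\sigma^{\nu/s}$. □

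## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[2] G. Blanchard, M. Hoffmann, and M. Reiß. Early stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 12:3204–3231, 2018.

[3] G. Blanchard, M. Hoffmann, and M. Reiß. Optimal adaptation for early stopping in statistical inverse problems. *SIAM/ASA J. Uncertain. Quantif.*, 6:1043–1075, 2018.

[4] G. Blanchard and P. Mathé. Conjugate gradient regularization under general smoothness and noise assumptions. *J. Inverse Ill-Posed Probl.*, 18:701–726, 2010.

[5] G. Blanchard and P. Mathé. Discrepancy principle for statistical inverse problems with application to conjugate gradient iteration. *Preprints des Instituts für Mathematik der Universität Potsdam*, 1(7), 2012.

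[6] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8:233–248, 2001.

[7] L. Cavalier. Nonparametric statistical inverse problems. *Inverse Problems*, 24:034004, 2008.

[8] C. W. Groetsch. Comments on Morozov's discrepancy principle. In *Improperly Posed Problems and Their Numerical Treatment*. Birkhäuser, 1983.

[9] L. Hucker and M. Reiß. Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001.

[10] T. Jahn. Optimal convergence of the discrepancy principle for polynomially and exponentially ill-posed operators under white noise. *Numer. Funct. Anal. Optim.*, 43, 2022.

[11] Q. Jin and P. Mathé. Oracle inequality for a statistical Raus–Gfrerer-type rule. *SIAM/ASA J. Uncertain. Quantif.*, 1:386–407, 2013.

[12] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. In *Probability in Banach Spaces, 9*. Birkhäuser, 1994.

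[13] S. Lu and P. Mathé. Discrepancy based model selection in statistical inverse problems. *J. Complexity*, 30:290–308, 2014.

[14] M. A. Lukas. On the discrepancy principle and generalised maximum likelihood for regularisation. *Bull. Austral. Math. Soc.*, 52:399–424, 1995.

[15] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48:139–145, 2014.

[16] B. Stankewitz. Smoothed residual stopping for statistical inverse problems via truncated SVD estimation. *Electron. J. Stat.*, 14, 2020. arXiv:1909.13702.

[17] F. Weidling, B. Sprung, and T. Hohage. Optimal convergence rates for Tikhonov regularization in Besov spaces. *SIAM J. Numer. Anal.*, 58:21–47, 2020.
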